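# Recent History Functional Linear Models with Short Follow-up: A Threshold at Half the Longest Lag

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long subjects must be followed in order to fit a recent history functional linear model with a known window, longest lag $\delta_1$ and $K$ fixed basis functions. Subjects enter at different times, and each is observed for a period of length at most $L$. The estimator of Kim, Şentürk and Li needs $L\ge\delta_1$. We show that this requirement can be halved, and in general no more than halved. Suppose a rank condition holds and the errors are uncorrelated with the predictor at lags near $\delta_1/2$. If $L>\delta_1/2$, two noisy visits per subject then give the optimal univariate rate. If $L<\delta_1/2$, the coefficients are unidentified at every Gaussian model satisfying certain nondegeneracy conditions, even from continuous noise-free records. For spline bases, we determine the pointwise minimax rate uniformly in $L$ across the threshold, provided $K\ge\gamma+2$ or $r\ge\max(\gamma+1,K)$. Here $r$ and $\gamma$ are the smoothness of the coefficients and of the predictor covariance. Exactly at the threshold, the minimax risk tends to zero if and only if $K<\gamma+2$.

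**Keywords:** Accelerated longitudinal design; B-splines; Functional snippets; Identifiability; Minimax lower bound; Sparse design

## 1. Introduction

We consider regression on the past of a longitudinal predictor when no subject is followed for as long as the effect lasts. This occurs in accelerated longitudinal studies, where subjects are recruited at different ages and seen a few times over a short period. The study covers a wide age range, but gives direct information on covariances only in a band $|s-t|\le L$.

The recent history functional linear model of Kim, Şentürk and Li (2011) can be written in terms of lags as

$$Y(t)=\alpha(t)+\sum_{k=1}^K b_k(t)\int_{\delta_2}^{\delta_1}\phi_k(v)X(t-v)\,dv+\varepsilon(t).\tag{1}$$

The lags $0\le\delta_2<\delta_1$ and the basis $\phi=(\phi_1,\dots,\phi_K)^{\rm T}$ are given, and $b=(b_1,\dots,b_K)^{\rm T}$ is unknown. Related models appear in Malfait and Ramsay (2003) and Şentürk and Müller (2010). Kim et al. solve the normal equations of (1) with smoothed covariance surfaces, and prove a uniform error bound that is at best of order $n^{-1/4}$. Their equations involve the cross-covariance at every lag in the window, and so require $L\ge\delta_1$. We ask how far this requirement can be lowered, by any method, and at what cost.

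Recent theory includes minimax rates for functional regression from sparse to dense designs (Yan and Yao, 2026) and the separation of concurrent from historical effects (Kneip et al., 2026). Limited follow-up has been studied mainly for covariance estimation, under the names of fragments and snippets. There the covariance is recovered outside the band through analyticity and rank conditions (Descary and Panaretos, 2019), linear predictability (Delaigle et al., 2021), a parametric correlation (Lin and Wang, 2022), or membership of an identifiable family (Lin et al., 2021). Waghmare and Panaretos (2022) describe the possible completions of such a covariance. Smoothness alone does not identify it, as Descary and Panaretos showed. For distributed lags in short discrete panels, Pakes and Griliches (1984) obtain identification by restricting either the dependence of presample on in-sample predictors or the presample lag coefficients.

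We do not require the covariance to be identifiable. The value $X(t-\delta_1/2)$ lies within $\delta_1/2$ of the response time and of every point of the window. It can therefore serve as an instrument, with different subjects supplying different covariances. This is the two-sample instrumental variable principle (Angrist and Krueger, 1992), and it gives identification for $L>\delta_1/2$ under a rank condition.

Our main contributions are a converse and a description of the transition. Below $\delta_1/2$, in a nondegenerate Gaussian model, every sufficiently small smooth local change of $b$ can be concealed exactly by changing unobserved covariances. Near $\delta_1/2$, under the smoothness restrictions in the abstract, we obtain matching upper and lower bounds whose exponents depend on $K$. To our knowledge, neither the threshold nor these rates have been established before.

Section 2 describes the data. Section 3 gives the identification result, the estimator and the minimax rates. Section 4 draws consequences for design, and Section 5 discusses limitations. Assumptions and proofs are in the Appendices.

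## 2. Data and model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of processes $(X,Y)$ on $\mathbb R$ that satisfy (1). We observe

$$X_{ij}=X_i(T_{ij})+e_{ij},\qquad Y_{ij}=Y_i(T_{ij})+e'_{ij},\qquad j=1,\dots,N_i.$$

The pairs $(e_{ij},e'_{ij})$ are i.i.d. with mean zero. Processes, measurement errors and visit schedules are mutually independent. The means $\mu_X,\mu_Y$, the covariances $G_X(s,u)={\rm cov}\{X(s),X(u)\}$ and $G_{XY}(s,t)={\rm cov}\{X(s),Y(t)\}$, and the covariance of $\varepsilon$ are unknown.

The visits of a subject lie within $L$ of each other. The density of a pair of visit times is unknown, and is of order $(L-|s-t|)^\kappa$ in the relevant part of the band. Uniform visits in a period with a uniformly distributed start give $\kappa=1$. The design of Kim et al., with a bounded number of visits, has $\kappa=0$ and $L$ equal to the length of the study. We call

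$$\eta=2L-\delta_1$$

the margin of the design.

Extend $\phi$ by zero outside $[\delta_2,\delta_1]$, and put

$$W(x,t)=\int\phi(v)\,G_X(t-x,t-v)\,dv\in\mathbb R^K.$$

If ${\rm cov}\{X(t-x),\varepsilon(t)\}=0$, then $G_{XY}(t-x,t)=W(x,t)^{\rm T}b(t)$. For $x$ in the window, this orthogonality follows from the conditional mean formulation of Kim et al. We use it near $x=\delta_1/2$, so it is an additional assumption only when $\delta_2\ge\delta_1/2$.

Divide an interval $I$ of lags into $K$ equal parts $I_1,\dots,I_K$. Let the $j$th row of $V_I(t)$ be the average of $W(x,t)^{\rm T}$ over $x\in I_j$. Let the $j$th entry of $\theta_I(t)$ be the corresponding average of $G_{XY}(t-x,t)$. Orthogonality on $I$ gives

$$V_I(t)\,b(t)=\theta_I(t).\tag{2}$$

For rates we use the rank condition

$$s_{\min}\{V_I(t)\}\ge\lambda|I|^{K-1}\quad\text{for all intervals } I\subset\Lambda=[\delta_1/2-\xi_0,\ \delta_1/2+\xi_0],\tag{3}$$

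where $s_{\min}$ is the smallest singular value. If $W$ is smooth, (3) holds for small $\lambda,\xi_0$ whenever the Wronskian of its components is nonzero at $\delta_1/2$. This is the case for spline bases and the squared exponential covariance; see Lemma 2 and the paragraph following it. The condition does restrict the predictor. For example, it fails if $X$ has fewer than $K$ principal components.

## 3. Estimation and asymptotic properties

### 3.1. Identification

Write $\|\cdot\|_\sigma$ for the norm of the $L^2$ Sobolev space $\mathcal H^\sigma$ on $\mathbb R$. Call a model *regular* if $\alpha=0$, the processes $X$ and $\varepsilon$ are independent, centered and Gaussian with continuous covariances, and the following hold for some integer $\nu\ge1$:

- ${\rm var}\int fX\asymp\|f\|_{-\nu}^2$ and ${\rm var}\int f\varepsilon\ge c\|f\|_{-\nu-1}^2$ for $f\in C_c^\infty$, with $c>0$;
- $b$ and its first $\nu+1$ derivatives are bounded and continuous;
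- $\inf_t|b(t)^{\rm T}\phi(\delta_1-)|>0$, so that the effect is present at the longest lag.

Ornstein–Uhlenbeck processes and half-integer Matérn processes are examples of such predictors. Stationarity is not required.

**Theorem 1**—Let $\phi$ have bounded variation.

(a) Let $L>\delta_1/2$ and $I\subset[\delta_1-L,L]$. If (2) holds and $V_I(t)$ is nonsingular, then $b(t)$ is determined by the restrictions of $G_X$ and $G_{XY}$ to the band.

(b) Let $L<\delta_1/2$. Take any regular model and any $d\in C_c^\infty(\mathbb R;\mathbb R^K)$. For all sufficiently small $|a|$, there is a regular model with coefficient $b+ad$ in which $(X,Y)$ has the same law on every interval of length $L$.

Thus, below the threshold, more subjects, more visits and exact measurements do not restore identification. The threshold does not depend on $\delta_2$.

### 3.2. Proposed estimation algorithm

We estimate $b(t_0)$. Given points in the plane with attached marks, their nearest neighbor surface assigns to each location the mark of the closest point.

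Split the subjects into two halves. From the first half, form the surface with marks $X_{i1}X_{i2}$ at $(T_{i1},T_{i2})$. Subtract the surface with marks $X_{i1}X_{i'1}$ at $(T_{i1},T_{i'1})$, where $(i,i')$ runs through a partition of these subjects into pairs, omitting one subject if necessary. Call the difference $\widehat G_X$. Construct $\widehat G_{XY}$ from the second half in the same way, with the response as the second factor of each mark.

For a tuning parameter $\xi>0$, set

$$\ell=\min(L-\xi,\ \delta_1/2+\xi),\qquad I=[\ell-\xi,\ell].$$

When the margin is small, $V_I$ involves covariances beyond lag $\ell$. We extrapolate them by reflection, as in Hestenes (1941). Let $m=\lfloor\gamma\rfloor+1$. Put $\mathcal EG=G$ for $|s-u|\le\ell$, and

$$\mathcal EG(s,u)=\sum_{j=1}^m(-1)^{j+1}\binom mj G(s,u+2jy)\qquad\text{if } y=s-u-\ell>0.$$

Define $\widehat V(t)$ and $\widehat\theta(t)$ by substituting $\mathcal E\widehat G_X$ and $\widehat G_{XY}$ in $V_I(t)$ and $\theta_I(t)$. Let $\widehat A(t)=\widehat V(t)^{-1}$ if $s_{\min}\{\widehat V(t)\}\ge\lambda\xi^{K-1}/2$, and $\widehat A(t)=0$ otherwise. The estimator is

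$$\widehat b=\int \mathcal K_h(t-t_0)\,\widehat A(t)\,\widehat\theta(t)\,dt .$$

Here $\mathcal K_h=h^{-1}\mathcal K(\cdot/h)$, and $\mathcal K$ is a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil-1$. Write

$$p=2K-1+\kappa,\qquad \rho=(\gamma+2-K)_+,\qquad \tau=\frac r{2r+1},\qquad \xi_*=\min\Big(\frac{\xi_0}3,\frac{\delta_1}{32m}\Big).$$

**Theorem 2**—Under (A1)–(A3) of Appendix A, for $n\ge4$, $0<h\le h_0$, $0<\xi\le\xi_*$ and $\eta\ge-\xi_*$,

$$E|\widehat b-b(t_0)|\le C\Big\{h^r+(nh\xi^p)^{-1/2}+\xi^{1-K}(3\xi-\eta)_+^{\gamma+1}\Big\},$$

where $C$ does not depend on $n,L,h,\xi$.

### 3.3. Minimax rates

Let $\mathcal P$ be the class of models satisfying (A3). For any design satisfying (A2), define

$$R_n=\inf_{\widetilde b}\ \sup_{\mathcal P}\ E|\widetilde b-b(t_0)|,$$

where the infimum is over all estimators. Put $\zeta_n=n^{-\tau/(\rho+p\tau)}$ and

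$$\Psi_n(\eta)=\begin{cases}(n\eta^p)^{-\tau},&\eta\ge\zeta_n,\\ \zeta_n^{\rho},&|\eta|<\zeta_n,\\ |\eta|^\rho,&\eta\le-\zeta_n.\end{cases}$$

The three pieces join, because $(n\zeta_n^p)^{-\tau}=\zeta_n^\rho$.

**Theorem 3**—Assume (A1), (A2) and (B1) of Appendix A. There are positive constants $c,C,n_0$, not depending on $n$ or $L$, such that the following hold for $n\ge n_0$.

(a) For all $K\ge1$, $r\ge1$ and $\gamma>1$,
$$c\big(n^{-\tau}+|\eta|^\rho\,1\{\eta<0\}\big)\le R_n\le C\,\Psi_n(\eta).$$

(b) If $K\ge\gamma+2$ or $r\ge\max(\gamma+1,K)$, then
$$c\,\Psi_n(\eta)\le R_n\le C\,\Psi_n(\eta).$$

The next statements follow directly, and need no restriction relating $r$ to $\gamma$ or $K$.

**Corollary 1**—Under (A1), (A2) and (B1), $R_n\asymp n^{-r/(2r+1)}$ for every fixed $L>\delta_1/2$. Along a sequence of designs with margins $\eta_n$:

- if $K<\gamma+2$, then $R_n\to0$ if and only if $\liminf\eta_n\ge0$;
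- if $K\ge\gamma+2$, then $R_n\to0$ if and only if $n^{1/(2K-1+\kappa)}\eta_n\to+\infty$.

In particular, at $L=\delta_1/2$ the minimax risk tends to zero if and only if $K<\gamma+2$.

A univariate rate is to be expected after integrating a covariance surface (compare Hall et al., 2006). Corollary 1 shows that this rate persists for every fixed follow-up above half the longest lag.

## 4. Design and parameter selection

Take uniform visits ($\kappa=1$), $\gamma=2$ and $r=3$. Theorem 3(b) then applies for every $K$, and gives the following orders of $R_n$.

| $K$ | Fixed $L>\delta_1/2$ | $L=\delta_1/2$ | Fixed $L<\delta_1/2$, $n\to\infty$ |
|---|---|---|---|
| 1 | $n^{-3/7}$ | $n^{-1/3}$ | $(\delta_1-2L)^3$ |
| 2 | $n^{-3/7}$ | $n^{-3/13}$ | $(\delta_1-2L)^2$ |
| 3 | $n^{-3/7}$ | $n^{-3/25}$ | $\delta_1-2L$ |
| $\ge4$ | $n^{-3/7}$ | $1$ | $1$ |

Kim et al. found their penalized procedure insensitive to $K$, and used $K=10$ with $\delta_1=1000$ days in their application. For that window the threshold is 500 days. With $r=\gamma=2$ and $\kappa=1$, the rate is $\min\{1,(n\eta_+^{20})^{-2/5}\}$. The effective sample size is thus proportional to the twentieth power of the margin. Near the threshold, the size of the basis matters greatly for every estimator.

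## 5. Discussion

The impossibility results use the fact that the covariance of $\varepsilon$ is unknown. Suppose instead that $\alpha=\varepsilon=0$, $X$ is stationary, $K=1$, $\phi=1_{[0,\delta_1]}$ and $b$ is constant. Then $Y'(t)=b\{X(t)-X(t-\delta_1)\}$, so

$$b=\frac{{\rm var}\,Y'(t)}{2\,{\rm cov}\{X(t),Y'(t)\}}$$

whenever the denominator is nonzero. In this submodel any positive follow-up suffices.

Our rates are pointwise, the window is known, and the tuning uses $r$, $\gamma$, $\kappa$ and $\lambda$. When $K<\gamma+2$ and $r<\max(\gamma+1,K)$, we have determined the criterion for consistency and the order of the risk at every fixed $L\ne\delta_1/2$. In that case we have not determined the exact rate at the threshold or as $\eta\to0$.

## References

Angrist JD, Krueger AB. The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. Journal of the American Statistical Association. 1992; 87:328–336.

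Bahouri H, Chemin JY, Danchin R. Fourier Analysis and Nonlinear Partial Differential Equations. Springer; 2011.

Delaigle A, Hall P, Huang W, Kneip A. Estimating the covariance of fragmented and other related types of functional data. Journal of the American Statistical Association. 2021; 116:1383–1401.

Descary MH, Panaretos VM. Recovering covariance from functional fragments. Biometrika. 2019; 106:145–160.

Hall P, Müller HG, Wang JL. Properties of principal component methods for functional and longitudinal data analysis. Annals of Statistics. 2006; 34:1493–1517.

Hestenes MR. Extension of the range of a differentiable function. Duke Mathematical Journal. 1941; 8:183–192.

Kim K, Şentürk D, Li R. Recent history functional linear models for sparse longitudinal data. Journal of Statistical Planning and Inference. 2011; 141:1554–1566.

Kneip A, Liebl D, Otto S. Combining concurrent and historical functional linear regression. 2026. arXiv:2608.19874.

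Leluc R, Portier F, Segers J, Zhuman A. Speeding up Monte Carlo integration: control neighbors for optimal convergence. Bernoulli. 2025; 31.

Lin Z, Wang JL. Mean and covariance estimation for functional snippets. Journal of the American Statistical Association. 2022; 117:348–360.

Lin Z, Wang JL, Zhong Q. Basis expansions for functional snippets. Biometrika. 2021; 108:709–726.

Malfait N, Ramsay JO. The historical functional linear model. Canadian Journal of Statistics. 2003; 31:115–128.

Pakes A, Griliches Z. Estimating distributed lags in short panels with an application to the specification of depreciation patterns and capital stock constructs. Review of Economic Studies. 1984; 51:243–262.

Schumaker LL. Spline Functions: Basic Theory. 3rd ed. Cambridge University Press; 2007.

Şentürk D, Müller HG. Functional varying coefficient models for longitudinal data. Journal of the American Statistical Association. 2010; 105:1256–1264.

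Triebel H. Theory of Function Spaces. Birkhäuser; 1983.

Tsybakov AB. Introduction to Nonparametric Estimation. Springer; 2009.

Waghmare KG, Panaretos VM. The completion of covariance kernels. Annals of Statistics. 2022; 50:3281–3306.

Yan S, Yao F. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. 2026. arXiv:2608.25468.

## Appendix A. Assumptions

Fix $r\ge1$, $\gamma>1$, $\kappa\ge0$, $h_0>0$, $\lambda>0$, $M<\infty$ and $0<\xi_0\le\min(\delta_1/8,1/2)$. Put $\mathcal T=[t_0-\delta_1-h_0,\ t_0+h_0]$. For $\sigma>0$, the Hölder–Zygmund norm is

$$\|F\|_{\mathcal C^\sigma}=\|F\|_\infty+\sup_{z\ne0}|z|^{-\sigma}\|\Delta_z^{\lfloor\sigma\rfloor+1}F\|_\infty,\qquad \Delta_zF=F(\cdot+z)-F.$$

**(A1)** The $\phi_k$ are linearly independent in $L^2$, have bounded variation, and are infinitely differentiable near $\delta_1/2$. There is $b_*$ with $b_*^{\rm T}\phi=1_{[\delta_2,\delta_1]}$. No nonzero linear combination of the $\phi_k$ has more than $K-1$ sign changes.

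Polynomial and B-spline bases satisfy (A1) when $\delta_1/2$ is neither a knot nor $\delta_2$ (Schumaker, 2007, Chapter 4).

**(A2)** The schedules are i.i.d., $2\le N_i\le N_{\max}$, and each subject's visits are labeled in random order. We have $\delta_1/4\le L\le L_{\max}$. The density of $(T_{i1},T_{i2})$ is at most a fixed multiple of $(L-|s-t|)^\kappa1\{|s-t|<L\}$ everywhere. On $\mathcal T^2$, it is at least a fixed positive multiple of this function.

**(A3)** The model satisfies the following conditions.

1. The fourth moments of $X(t),Y(t),e_{ij},e'_{ij}$, and the Lipschitz constants of $\mu_X,\mu_Y,G_X,G_{XY}$, are at most $M$.
2. The Hölder norm of $b$ of order $r$ is at most $M$, and $\|G_X\|_{\mathcal C^\gamma}\le M$.
3. For $|t-t_0|\le h_0$, condition (3) holds and ${\rm cov}\{X(t-x),\varepsilon(t)\}=0$ for $x\in\Lambda$.

The last assumption is needed only for lower bounds.

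**(B1)** $M$ is sufficiently large, and $\lambda,\xi_0$ are sufficiently small, depending only on $\phi$, $r$ and $\gamma$.

## Appendix B. Proofs

Constants $c,C$ may change from line to line. In the proofs of Theorems 2 and 3 they do not depend on $n,L,h,\xi,a$.

### Proof of Theorem 1

(a) If $x\in[\delta_1-L,L]$ and $v\in[\delta_2,\delta_1]$, then $|x|\le L$ and $|x-v|\le L$. So $V_I(t)$ and $\theta_I(t)$ involve only covariances in the band, and (2) determines $b(t)$.

(b) We identify kernels with integral operators. Point masses lie in $\mathcal H^{-1}$ and depend continuously on their location, so bounded operators from $\mathcal H^{-1}$ to $\mathcal H^1$ have continuous kernels.

By regularity, $G=G_X$ maps $\mathcal H^{-\nu}$ boundedly to $\mathcal H^\nu$. Since $\phi$ has bounded variation, $B_bf=b^{\rm T}(\phi*f)$ maps $\mathcal H^\nu$ boundedly to $\mathcal H^{\nu+1}$. Also $G_{XY}(s,t)=(B_bG)(t,s)$. Put $\bar b=b+ad$.

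Because $L<\delta_1-L$, there is $\chi_1\in C_c^\infty$ equal to one on $[-L,L]$ and zero on $[\delta_1-L,\infty)$. Define

$$F(t,s)=-a\,\chi_1(t-s)\,(B_dG)(t,s).$$

This kernel has compact support. Its norm from $\mathcal H^{-\nu}$ to $\mathcal H^{\nu+1}$ is $O(|a|)$. To see this, write $\chi_1(t-s)$ as a Fourier integral of $e^{i\omega t}e^{-i\omega s}$. The weight decreases rapidly, while multiplication by $e^{i\omega\cdot}$ has polynomially growing norm on each Sobolev space.

For each $s$, we solve

$$\bar b(t)^{\rm T}\int Z(t-v,s)\,d\phi(v)=F(t,s).\tag{B.1}$$

The measure $d\phi$ is the sum of an atom $-\phi(\delta_1-)$ at $\delta_1$ and a finite measure $\mu$ on $[\delta_2,\delta_1)$. The function $\beta_*=\bar b^{\rm T}\phi(\delta_1-)$ is bounded away from zero for small $|a|$. Equation (B.1) becomes

$$Z(u,s)=-\frac{F(u+\delta_1,s)}{\beta_*(u+\delta_1)}+\frac{\bar b(u+\delta_1)^{\rm T}}{\beta_*(u+\delta_1)}\int Z(u+\delta_1-v,s)\,d\mu(v).$$

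In the norm $\sum_{j\le\nu+1}\|e^{\sigma u}\partial_u^jZ\|_{L^2(du)}$, the operator in the last term has norm at most $C\int e^{-\sigma(\delta_1-v)}d|\mu|(v)$. This is below $1/2$ for large $\sigma$, uniformly in small $|a|$. The Neumann series therefore gives a solution that depends linearly and boundedly on $F$. Since $F(t,s)=0$ for $t\ge s+\delta_1-L$, every term of the series vanishes for $u\ge s-L$.

Let $\chi_2\in C_c^\infty$ equal one within distance $L+\delta_1$ of the $s$-support of $F$. Put

$$H_0(u,s)=\chi_2(u)\,\partial_uZ(u,s),\qquad \bar G=G+H_0+H_0^*.$$

The norm of $H_0$ from $\mathcal H^{-\nu}$ to $\mathcal H^\nu$ is $O(|a|)$. For small $|a|$, $\bar G$ is thus a covariance satisfying the regularity bounds. It equals $G$ on the band.

Let $|s-t|\le L$. Integration by parts and (B.1) give $(B_{\bar b}H_0)(t,s)=F(t,s)$. Also $(B_{\bar b}H_0^*)(t,s)=0$, because $H_0^*(u,s)=0$ for $u\le s+L$. Hence $B_{\bar b}\bar G=B_bG$ on the band.

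Finally, replace the error covariance $\Gamma$ by

$$\bar\Gamma=\Gamma+B_bGB_b^*-B_{\bar b}\bar GB_{\bar b}^*.$$

The change has norm $O(|a|)$ from $\mathcal H^{-\nu-1}$ to $\mathcal H^{\nu+1}$, so $\bar\Gamma$ is a covariance with the required lower bound. The covariance of $Y$ is unchanged. The two centered Gaussian models therefore have the same law on every interval of length $L$. ∎

### Proof of Theorem 2

We first bound integrals of nearest neighbor surfaces. See Leluc et al. (2025) for a related use of such surfaces in numerical integration.

**Lemma 1**—Let $D\subset\mathbb R^2$ be convex, contain a disc of radius $c$, and have diameter at most $C$. Let $(Z_i,U_i)$, $i\le n$, be i.i.d., where $Z_i$ has a density that is at least $f_0$ on $D$. Suppose that $\mu(z)=E(U_i\mid Z_i=z)$ is bounded and Lipschitz, and that ${\rm var}(U_i\mid Z_i)\le C$. Then the nearest neighbor surface $\widetilde\mu$ satisfies, for every $Q\in L^2(D)$,

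$$E\Big\{\int_DQ(\widetilde\mu-\mu)\Big\}^2\le \frac{C}{nf_0}\int_DQ^2.$$

*Proof.* Let $i(z)$ index the point closest to $z$, and let $S(z)=|Z_{i(z)}-z|$. By convexity, a disc centered at $z\in D$ with radius $y\le{\rm diam}\,D$ meets $D$ in area at least $cy^2$. Hence $P\{S(z)\ge y\}\le e^{-cnf_0y^2}$ for such $y$. It follows that $E\{\mu(Z_{i(z)})-\mu(z)\}^2\le C/(nf_0)$. The Cauchy–Schwarz inequality then bounds the expected squared conditional bias.

The conditional variance given the $Z_i$ is at most

$$C\iint|Q(z)Q(z')|\,1\{i(z)=i(z')\}\,dz\,dz'.$$

The event $i(z)=i(z')$ implies $S(z)+S(z')\ge|z-z'|$, so it has probability at most $2e^{-cnf_0|z-z'|^2}$. Young's inequality completes the proof. ∎

The restrictions on $\xi$ and $\eta$ give $I\subset\Lambda$ and $\ell\ge\delta_1/4$. Take $D=\{(s,u)\in\mathcal T^2:|s-u|\le\ell\}$. On $D$, the density of $(T_{i1},T_{i2})$ is at least $c\xi^\kappa$, and that of $(T_{i1},T_{i'1})$ is at least $c$. Lemma 1 yields

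$$E\Big\{\int_DQ(\widehat G_X-G_X)\Big\}^2\le\frac C{n\xi^\kappa}\int_DQ^2,\tag{B.2}$$

and likewise for $\widehat G_{XY}$.

Fix $|t-t_0|\le h$. For $x\in I$ and $v$ in the window, $v-x\ge-\ell$. Any positive overshoot $y=v-x-\ell$ is at most $(3\xi-\eta)_+\le4\xi_*$. Thus $(2m-1)y\le\ell$, and the reflected points lie in $D$. By (A3), $|\mathcal EG_X-G_X|\le M(2y)^\gamma$. After integration in $v$, the extrapolation error is at most $C(3\xi-\eta)_+^{\gamma+1}$.

For fixed $s$, the $j$th reflection has Jacobian of absolute value $2j-1\ge1$. Each entry of $\widehat V(t)$ therefore has the form $\int_DQ\widehat G_X$, where $|Q|\le C/\xi$ and $Q$ is supported on a set of area $O(\xi)$. By (B.2),

$$E\|\widehat V(t)-V_I(t)\|\le C\{(n\xi^{1+\kappa})^{-1/2}+(3\xi-\eta)_+^{\gamma+1}\}.\tag{B.3}$$

Using (2), and suppressing the argument $t-t_0$ of $\mathcal K_h$, write

$$\widehat b-b(t_0)=\int\mathcal K_h\widehat A(\widehat\theta-\theta_I)+\int\mathcal K_h(\widehat AV_I-{\rm Id})b+\Big\{\int\mathcal K_hb-b(t_0)\Big\}.$$

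For the first term, condition on the first half of the sample. Each coordinate integrates $\widehat G_{XY}-G_{XY}$ against a weight of size $O(\xi^{-K}/h)$ on a subset of $D$ of area $O(h\xi)$. By (B.2), its mean absolute value is at most $C(nh\xi^p)^{-1/2}$.

For the second term, (3) gives

$$\|\widehat AV_I-{\rm Id}\|\le2\lambda^{-1}\xi^{1-K}\|\widehat V-V_I\|$$

in both cases of the definition of $\widehat A$, and we apply (B.3). The third term is $O(h^r)$ by Taylor's theorem. ∎

### Proof of Theorem 3: upper bound

If $n\xi^p\ge1$, take $h=h_0(n\xi^p)^{-1/(2r+1)}$. Otherwise use the estimator zero, whose risk is bounded. For $\xi\le\xi_*$ and $\eta\ge-\xi_*$, this gives

$$R_n\le C\{(n\xi^p)^{-\tau}+\xi^{1-K}(3\xi-\eta)_+^{\gamma+1}\}.$$

If $\eta\ge\zeta_n$, take $\xi=\min(\eta/3,\xi_*)$. If $-\xi_*\le\eta<\zeta_n$ and $\rho>0$, take $\xi=\max(\xi_*\zeta_n,-\eta)$. Both choices give $R_n\le C\Psi_n(\eta)$. In the remaining cases $\Psi_n(\eta)\ge c$, and the estimator zero suffices. ∎

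### Proof of Theorem 3: lower bounds

Take $t_0=0$. In this proof a hat denotes the Fourier transform, $\langle\omega\rangle=(1+\omega^2)^{1/2}$, and $\nu=(\gamma+1)/2>1$.

We use standard properties of $\mathcal C^\sigma=B^\sigma_{\infty,\infty}$, $\sigma>0$ (Triebel, 1983; Bahouri et al., 2011, Corollary 2.86). Differentiation maps $\mathcal C^{\sigma+1}$ boundedly to $\mathcal C^\sigma$. For $\sigma>1$, the norm controls the Lipschitz constant. Products satisfy

$$\|F_1F_2\|_{\mathcal C^\sigma}\le C(\|F_1\|_\infty\|F_2\|_{\mathcal C^\sigma}+\|F_1\|_{\mathcal C^\sigma}\|F_2\|_\infty).$$

On the line, Fourier inversion gives $\|F\|_{\mathcal C^\sigma}\le C\sup_\omega\langle\omega\rangle^{\sigma+1}|\hat F(\omega)|$.

**Step 1: a base covariance.**

**Lemma 2**—Suppose $W(\cdot,t)\in C^{K-1}(\Lambda)$. Suppose also that every matrix with rows $\partial_x^jW(x_j,t)^{\rm T}$, $j=0,\dots,K-1$, $x_j\in\Lambda$, has smallest singular value at least $c_0$. Then (3) holds with $\lambda>0$ depending only on $c_0$ and $K$.

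*Proof.* Let $d$ be a unit vector. Apply the mean value theorem for differences to a primitive of $d^{\rm T}W(\cdot,t)$. It shows that the $j$th difference of the first $j+1$ entries of $V_I(t)d$ equals $(|I|/K)^j\,\partial_x^jW(x_j,t)^{\rm T}d$ for some $x_j\in I$. Since $|I|\le1$, one of these $K$ differences has absolute value at least $c|I|^{K-1}$. Each is at most $C|V_I(t)d|$. ∎

Let $g_*(x)=e^{-x^2/2}$. The Wronskian of $g_*\ast\phi$ at $\delta_1/2$ is nonzero. Otherwise, for some $d\neq0$, the function $g_*(\delta_1/2-v)\,d^{\rm T}\phi(v)$ would be orthogonal to all polynomials of degree below $K$. This is impossible, because (A1) provides such a polynomial with the same signs as $d^{\rm T}\phi$.

Let $g_M$ be the Matérn function with $\hat g_M=\langle\omega\rangle^{-2\nu}$, which is smooth away from zero. For a small fixed $\epsilon_0>0$, put

$$g=g_*+\epsilon_0g_M,\qquad G_0(s,u)=g(s-u),\qquad w=g*\phi.$$

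Under $G_0$ we have $W(x,t)=w(x)$. Moreover $\hat g\asymp\langle\omega\rangle^{-2\nu}$, $G_0\in\mathcal C^\gamma$, and $|\hat w|\le C\langle\omega\rangle^{-2\nu-1}$.

Split $\phi$ into a smooth part and a part vanishing near $\delta_1/2$. This shows that $w$ is smooth near $\delta_1/2$. For small $\epsilon_0$ and $\xi_0$, it is smooth on $[\delta_1/2-3\xi_0,\delta_1/2+3\xi_0]$, and by continuity it satisfies the hypothesis of Lemma 2 with some constant $2c_0$.

**Step 2: a perturbation outside the band.** In Steps 2–4, assume $|\eta|\le\xi\le2\xi_0$. Then $x_1=\delta_1-L$ lies in $\Lambda$. Choose a unit vector $d$ satisfying the $K-1$ equations

$$d^{\rm T}w^{(j)}(x_1)=0,\qquad 0\le j\le K-2.\tag{B.4}$$

Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$. Write $\chi_z(x)=\chi\{(x_1-x)/z\}$ and

$$q(x)=\chi(x+\delta_1+1)\,\chi_\xi(x)\,d^{\rm T}w(x).$$

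Then $|q|\le C$, $q=d^{\rm T}w$ on $[-\delta_1,x_1-\xi]$, and $q=0$ on $[x_1,\infty)$. We claim that

$$|\hat q(\omega)|\le C\xi^{-(\sigma-K)_+}\langle\omega\rangle^{-\sigma}\qquad\text{for }\sigma\in\{\nu,\,2\nu+1\}.\tag{B.5}$$

Choose $J\ge0$ with $2^J\xi\in(\xi_0,2\xi_0]$. Write $\chi_\xi=\chi_{2^J\xi}+\sum_z(\chi_z-\chi_{2z})$, summing over $z=2^j\xi$, $0\le j<J$. The first term contributes $d^{\rm T}w$ times a cutoff with uniformly bounded support and derivatives. Its transform is $O(\langle\omega\rangle^{-2\nu-1})$.

The contribution at scale $z$ is supported in $[x_1-2z,x_1]$. By (B.4), its $l$th derivative is $O(z^{K-1-l})$ for every $l$. Its transform is therefore at most $C_Nz^K\min(1,|z\omega|^{-N})$ for every $N$. The sum over dyadic $z$ is at most $C\langle\omega\rangle^{-K}$. For $\sigma>K$, it is also at most $C\xi^{K-\sigma}\langle\omega\rangle^{-\sigma}$. This proves (B.5).

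On $[\min\Lambda,\infty)$ the function $q$ is smooth. For $j\le K$, its $j$th derivative there is $O(1/\xi)$ on $[x_1-\xi,x_1]$ and bounded elsewhere. Hence

$$\int_{\min\Lambda}^\infty|q^{(j)}|\le C,\qquad 0\le j\le K.\tag{B.6}$$

Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi(0)=1$. Let $0<h\le1$ and

$$0<a\le c_1\min\{h^{\max(\gamma+1,K)},\ \xi^\rho\},\tag{B.7}$$

where $c_1$ is a small constant. Put $z_l=\delta_1+l(\delta_1-\delta_2)$, and fix $l_0$ with $z_{l_0+1}\ge2\delta_1$. With $\partial_2$ denoting differentiation in the second argument, define

$$F(s,t)=a\psi(t/h)q(t-s),\qquad H_0(s,u)=-\sum_{l=0}^{l_0}\partial_2F(s,u+z_l),$$

and $H(s,u)=H_0(s,u)+H_0(u,s)$. Since $H_0(s,u)=0$ for $s-u\le L$, the kernel $H$ vanishes on the band.

For $|s-t|\le L$, the transposed term vanishes for all $u\le t$. The remaining sum telescopes on integration:

$$\int_{t-\delta_1}^{t-\delta_2}H(s,u)\,du=F(s,t)-F(s,t-\delta_1+z_{l_0+1})=F(s,t).\tag{B.8}$$

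The last equality holds because $t-s-\delta_1+z_{l_0+1}\ge x_1$.

**Step 3: $G_0+H$ is an admissible covariance.**

*Smoothness.* By (B.5), $\|q\|_{\mathcal C^{\gamma+1}}\le C\xi^{-\rho}$. The product inequality and (B.7) give

$$\|H\|_{\mathcal C^\gamma}\le C\|F\|_{\mathcal C^{\gamma+1}}\le Ca(\xi^{-\rho}+h^{-\gamma-1})\le Cc_1.$$

*Positivity.* The two-dimensional transform satisfies

$$|\hat H_0(\omega,\omega')|\le Ca|\omega'|\,|\hat q(\omega)|\,h\,|\hat\psi\{h(\omega+\omega')\}|.$$

Use $\langle\omega'\rangle^{\nu+1}\le C(\langle\omega\rangle^{\nu+1}+|\omega+\omega'|^{\nu+1})$ and (B.5) to obtain

$$\langle\omega\rangle^\nu\langle\omega'\rangle^\nu|\hat H_0(\omega,\omega')|\le Ca\big\{\xi^{-\rho}+h^{-\nu-1}\xi^{-(\nu-K)_+}\big\}\frac h{\langle h(\omega+\omega')\rangle^2}.$$

We have $(\nu-K)_+\le\rho(\nu-1)/(2\nu)$. Indeed, when $\nu>K$ this reduces to $(K-1)(\nu+1)\ge0$. Therefore

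$$h^{-\nu-1}\xi^{-(\nu-K)_+}\le(h^{-2\nu})^{\frac{\nu+1}{2\nu}}(\xi^{-\rho})^{\frac{\nu-1}{2\nu}}\le c_1/a .$$

Young's inequality now gives $|\langle f,Hf\rangle|\le Cc_1\|f\|_{-\nu}^2$ for $f\in C_c^\infty$. Since $\langle f,G_0f\rangle\ge c\|f\|_{-\nu}^2$, the kernel $G_0+H$ is a covariance for small $c_1$.

*Rank.* Let $x\in\Lambda$ and $v\in[\delta_2,\delta_1]$. Each $x$-derivative of $H(t-x,t-v)$ of order at most $K-1$ is a sum of boundedly many terms of size at most

$$Cah^{-K}\,|q^{(j)}\{z_l\pm(x-v)\}|,\qquad j\le K.$$

The arguments are at least $\min(x,\delta_1-x)\ge\min\Lambda$. Integrating in $v$ and using (B.6) and (B.7), we find that $H$ changes $W(\cdot,t)$ by at most $Cc_1$ in $C^{K-1}(\Lambda)$. For small $c_1$, Lemma 2 applies with constant $c_0$.

**Step 4: two models.** For a scalar function $\vartheta$, consider centered Gaussian predictors and coefficients given by

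$$\begin{aligned}\text{model 0:}&\quad G_X=G_0+H,&\quad b^0(t)&=\vartheta(t)\,b_*,\\ \text{model 1:}&\quad G_X=G_0,&\quad b^1(t)&=\vartheta(t)\{b_*+a\psi(t/h)d\}.\end{aligned}$$

Take $\alpha=0$ and independent standard normal measurement errors. In each model, let $\varepsilon$ be an independent copy of the signal $b^{\rm T}(\phi*X)$ of the other model. Then $Y$ has the same covariance in both. Whenever $b^0$ and $b^1$ have bounded Hölder norms of order $r$, both models belong to $\mathcal P$, by Step 3 and (B1).

On the band, the predictor covariances agree. By (B.8), the cross-covariances there differ by

$$\Xi(s,t)=a\,\vartheta(t)\psi(t/h)\,(d^{\rm T}w-q)(t-s).$$

This vanishes unless $x_1-\xi<t-s\le L=x_1+\eta$. In particular, **if $\xi=-\eta$, the two models give identical distributions of the data.**

In general, that interval of lags has length at most $2\xi$. On it the design density is $O(\xi^\kappa)$, and $|d^{\rm T}w-q|\le C\xi^{K-1}$ by (B.4).

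Given a subject's visits, the two covariance matrices $\Sigma_0,\Sigma_1$ of the observations dominate the identity. The sum of the two Gaussian Kullback–Leibler divergences is

$$\tfrac12{\rm tr}\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}\le\tfrac12\|\Sigma_1-\Sigma_0\|_F^2=\sum_{j,k}\Xi(T_{ij},T_{ik})^2.$$

Terms with $j=k$ vanish, since $x_1-\xi>0$. By (A2), the divergence for the whole sample satisfies

$${\rm KL}\le Cn\xi^p\int|b^1(t)-b^0(t)|^2\,dt.\tag{B.9}$$

If ${\rm KL}\le C$, every test between the models has maximal error probability at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). In that case $R_n\ge c|b^1(0)-b^0(0)|$.

**Step 5: choice of parameters.**

*Negative margins.* Let $\eta<0$ and $\xi=\min(|\eta|,2\xi_0)$. Carry out the construction for the follow-up $(\delta_1-\xi)/2\ge L$, with $\vartheta=1$, $h=1$ and $a=c_1\xi^\rho$. The data have identical distributions, so $R_n\ge a/2\ge c|\eta|^\rho$.

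*All margins.* Use $G_0$ in both models, with errors exchanged as in Step 4. Take $b^0=0$ and $b^1(t)=h^r\psi(t/h)b_*$, where $h=n^{-1/(2r+1)}$. Only the cross-covariances differ, and by at most $C|b^1(t)|$. The visit times have a bounded marginal density, so the same matrix inequality gives ${\rm KL}\le Cnh^{2r+1}=C$. Hence $R_n\ge cn^{-\tau}$.

This proves part (a). It also proves part (b) when $\eta\le-\zeta_n$ or $\eta>2\xi_0$.

*The transition.* Let $-\zeta_n<\eta\le2\xi_0$, with $n$ large enough that $\zeta_n\le2\xi_0$. Put

$$\xi=\max(\eta,\zeta_n),\qquad \bar h=(n\xi^p)^{-1/(2r+1)}.$$

Then $|\eta|\le\xi\le2\xi_0$ and $\bar h^r=\Psi_n(\eta)\le\xi^\rho\le1$. Choose the remaining parameters as follows.

- If $r\ge\max(\gamma+1,K)$, take $\vartheta=1$, $h=\bar h$ and $a=c_1\bar h^r$.
- If $K\ge\gamma+2$, so that $\rho=0$, take $\vartheta(t)=\bar h^r\psi(t/\bar h)$, $h=1$ and $a=c_1$.

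In both cases (B.7) holds, the coefficients have bounded Hölder norms of order $r$, and $|b^1(0)-b^0(0)|=c_1\bar h^r$. By (B.9), ${\rm KL}\le Cn\xi^p\bar h^{2r+1}=C$. Thus $R_n\ge c\,\Psi_n(\eta)$. ∎
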